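\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}

\title{Smooth Autonomous SDEs Can Be Fixed-Time Stable in Law\\ in Every Dimension at Least Seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-time stable learning asks a continuous-depth model to settle on its prediction by a deadline that does not depend on the initial state. A Neural ODE with a locally Lipschitz vector field cannot do this exactly, because distinct trajectories never merge. We show that noise removes the obstruction at the level of distributions. For every $d\ge7$ and $T>0$, we construct an autonomous stochastic differential equation on $\R^d$ with $C^\infty$ coefficients whose solution, from every initial state, has exactly the same law at all times $t\ge T$. This law can be given any prescribed mean and arbitrarily small variance. Alternatively, $d-7$ coordinates can be given any prescribed smooth positive density. A perturbation of the state, however large, has no effect on the law once time $T$ has passed. The main idea is an internal clock, built from a moving maximum of Poisson points, that forgets its own phase in bounded time. The noise is degenerate and state dependent. The coefficients grow faster than linearly, which we show is unavoidable. The result concerns smooth coefficients and does not assert a realization by a finite network.
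\end{abstract}

\section{Introduction}

Neural ODEs \cite{chen} treat inference as the evolution of a dynamical system, so stability theory can be used to shape their predictions \cite{kolter,lyanet}. Luo, Zou, Li and Huang \cite{fxts} proposed a particularly strong requirement. Their FxTS-Net is trained towards fixed-time stability (FxTS) \cite{polyakov}: the hidden state should reach the correct value by a deadline chosen by the user, wherever it starts. Such a model would erase every perturbation of its state in bounded time.

However, the same work assumes that the vector field is Lipschitz, as standard networks are, and the flow of such a field is injective. The usual ways to obtain exact settling give up regularity. One uses a field that is not Lipschitz at the equilibrium \cite{bhat,polyakov}. Another uses a time-varying gain that diverges at the deadline \cite{song}; see \cite{aal} for the necessity of such singularities. Almost sure finite-time stability of stochastic systems also needs non-Lipschitz coefficients \cite{yin}.

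Noise is often added to Neural ODEs to improve robustness \cite{liu,oh}, and the prediction is then read from the distribution of the state. Two solutions driven by the same noise still never meet, but their distributions might. This suggests a question. \emph{Can a smooth autonomous stochastic system reach its equilibrium distribution exactly, in a fixed time, from every initial state?}

Autonomy is central here. A time-dependent model follows an external schedule that no perturbation can touch. If the schedule is stored in an extra coordinate, then a change in that coordinate must be forgotten too.

We answer the question affirmatively. Our contributions are as follows.

\begin{itemize}
\item For every $d\ge7$ and every deadline, we construct a non-explosive autonomous SDE on $\R^d$ with smooth coefficients and degenerate noise that is fixed-time stable in law (Theorem \ref{th:main}). We know of no earlier example of this behavior for an autonomous SDE with locally Lipschitz coefficients.
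\item We construct a random clock whose update rule is smooth, whose ticks are less than one time unit apart, and whose phase is forgotten exactly after four time units (Proposition \ref{pr:clock}).
\item We show that every locally Lipschitz example on $\R^d$ needs noise, superlinear growth, irreversibility and $d\ge2$ (Proposition \ref{pr:nec}).
\item We derive a robustness bound for state perturbations that does not depend on their size (Theorem \ref{th:rob}).
\end{itemize}

\section{Background and Related Work}

\subsection{Stochastic Continuous-Depth Models}

We replace the ODE block of a Neural ODE by the It\^o equation
\begin{equation}\label{eq:sde}
dh(t)=f(h(t))\,dt+g(h(t))\,dW(t),\qquad h(t)\in\R^d,
\end{equation}
where $W$ is a finite-dimensional Brownian motion. The coefficients are locally Lipschitz, so solutions are unique up to explosion. We write $P_tF(h_0)=\E[F(h(t))\mid h(0)=h_0]$. In a data-controlled model, $f$ and $g$ also depend on an input $x$, which is held fixed during inference.

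On a manifold, a \emph{smooth generator} is an operator $X_0+\sum_iX_i^2$ formed from finitely many smooth vector fields. On $\R^d$ these are the generators of equations \eqref{eq:sde} with smooth coefficients. The class is preserved by diffeomorphisms, by sums, and by multiplication by the square of a smooth function. Multiplying a generator by a positive function changes the time along paths and nothing else.

\subsection{Lyapunov Conditions and Stability in Law}

Let $h^*$ be the desired state and $V(h)=\frac12|h-h^*|^2$. The loss of \cite{fxts} penalizes violations of
\begin{equation}\label{eq:lyap}
\nabla V\cdot f\le-\alpha_1V^{1+1/\mu}-\alpha_2V^{1-1/\mu},\qquad \alpha_1,\alpha_2>0,\quad\mu>1 .
\end{equation}
The first term brings distant states back in bounded time, and a smooth field of superlinear growth can supply it. The second term produces exact arrival, and a locally Lipschitz field cannot supply it. Indeed, \eqref{eq:lyap} on a neighborhood of $h^*$ forces $f(h^*)=0$. A Lipschitz constant $L$ then gives $\nabla V\cdot f\ge-2LV$, which contradicts \eqref{eq:lyap} for small $V$. This does not affect statements that impose \eqref{eq:lyap} only along individual trajectories.

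We keep superlinear growth and let noise do the work of the second term.

\begin{definition}[FxTS in law]
Equation \eqref{eq:sde} is \emph{fixed-time stable in law}, with deadline $T$ and equilibrium $\nu$, if for every $h(0)\in\R^d$ the solution almost surely exists for all time and $h(t)$ has law $\nu$ for all $t\ge T$.
\end{definition}

In this case $\nu$ is invariant and $P_TF=\int F\,d\nu$. By the Markov property, the path after time $t+T$ is independent of the path before time $t$.

\subsection{Fast and Exact Forgetting}

For autonomous diffusions with bounded H\"older coefficients and uniformly nondegenerate noise, the law at time $T$ determines the initial law \cite[Theorem 3.13]{iort}. Such diffusions cannot forget exactly.

Time-dependent equations have more freedom. Miller \cite{miller}, building on Pli\'s \cite{plis}, constructed a parabolic equation with a nonzero solution that vanishes in finite time. Rowan \cite{rowan} obtained superexponential decay of particular solutions of advection--diffusion equations. Hess-Childs and Rowan \cite{hcr} constructed a H\"older drift that forgets all initial data in the limit of vanishing noise. They also survey exact results for drifts that are singular in time. All these constructions follow an external schedule.

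Our auxiliary time-dependent step, Proposition \ref{pr:erase}, belongs to this tradition. It uses the Pli\'s--Miller device of weakly coupling modes that decay at different rates. It also uses a reduction to one line of Fourier modes as in \cite{rowan}, and a scale-by-scale removal of frequencies in the spirit of \cite{lr,hcr}.

Our clock is derived from a moving-maximum process of the kind used in extreme value theory \cite{smith}. The Markov description of successive extremal Poisson points follows Groeneboom's treatment of convex hulls \cite{groeneboom}. We also use the known fact that noise can prevent explosion by pushing paths off a thin set; see \cite{hm}.

\section{Fixed-Time Stable Stochastic Framework}

The system repeats a cycle, which we call a \emph{lap}. During each lap it replaces its coordinates by new random values and erases the old ones. We build it in three steps.
\begin{enumerate}
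\item In Section \ref{sec:clock}, we choose the lap durations so that the position within the cycle is forgotten.
\item In Section \ref{sec:erase}, we erase two angular variables with a smooth schedule.
\item In Section \ref{sec:main}, we combine these parts into one autonomous equation on $\R^d$.
\end{enumerate}
Section \ref{sec:rob} treats robustness. All proofs are in Appendix A.

\subsection{Constructing a Clock That Forgets Its Phase}\label{sec:clock}

Laps must have bounded duration, so that the erasure finishes by the deadline. Independent durations with a common bounded law do not work. To see this, let $\ell(\lambda)$ be their Laplace transform, and suppose the renewal measure is a multiple of Lebesgue measure after some time. Then $(1-\ell(\lambda))^{-1}-c/\lambda$ is entire for some $c$, so $1-\ell$ vanishes only at the origin. Hadamard's factorization theorem gives $1-\ell(\lambda)=\lambda e^{a+b\lambda}$. This is impossible, since $1-\ell(\lambda)\to1$ as $\lambda\to+\infty$.

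We therefore use dependent durations. For $0<u<1$ put
\[
\varphi(u)=u(1-u),\qquad H(u)=\frac1{\varphi(u)}\int_u^1\varphi=\frac16\Big(\frac1u+1-2u\Big),
\]
and set $\varphi=0$ outside $(0,1)$. The function $H$ is a decreasing diffeomorphism from $(0,1)$ onto $(0,\infty)$.

\begin{definition}[Clock]\label{def:clock}
Let $\mathcal Y=\{(u,v,m):0<v<u<1,\ m>0\}$ and $\tau(u,v,m)=u-v$. The \emph{clock} is the Markov chain on $\mathcal Y$ that moves from $(u,v,m)$ to $(u',v',m')$ as follows.
\begin{enumerate}
\item Draw $u'\in(v,1)$ with density proportional to $(u'-v)\big[(1-u')(1-v)+u'v\big]$.
\item Set $m'=m\,\varphi(u')/\varphi(v)$.
\item Define $v'\in(0,u')$ by $m'(H(v')-H(u'))=E$, where $E$ is an independent exponential variable of mean one.
\end{enumerate}
\end{definition}

Let $Q=(-\pi,\pi)^2$.

\begin{proposition}\label{pr:clock}
Let $(Y_n)$ be the clock started at any $Y_0\in\mathcal Y$, and let $t_n=\sum_{j<n}\tau(Y_j)$.
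\begin{enumerate}
\item Almost surely $t_n\to\infty$. For $t\ge4$, let $n$ be the index with $t_n\le t<t_{n+1}$. The law of $(t-t_n,Y_{n-1},Y_n)$ depends on neither $Y_0$ nor $t$.
\item There is an orientation-preserving diffeomorphism $\Phi:(Y,\theta)\mapsto(Y',\theta')$ of $\mathcal Y\times Q$ such that $Y\mapsto Y'$ is a step of the clock when $\theta$ is uniform on $Q$. Moreover, $\theta'$ is a function of $(Y,Y')$.
\end{enumerate}
\end{proposition}

The second part lets a flow perform the update. The flow consumes a uniform variable $\theta$ and leaves behind a variable $\theta'$ that remembers the previous state.

\subsection{Erasing Discarded Values}\label{sec:erase}

To remove this memory, we regard $\theta'$ as a point of the torus $\TT^2=\R^2/2\pi\Z^2$.

\begin{proposition}\label{pr:erase}
There are vector fields $X_0(s),X_1(s)$ on $\TT^2$, jointly smooth on $\R\times\TT^2$ and zero for $s\notin[0,1]$, with the following property. From every starting point at $s=0$, the diffusion with generator $X_0(s)+X_1(s)^2$ is exactly uniform at $s=1$.
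\end{proposition}

This tool is time dependent. In the final system, its time variable $s$ is a state coordinate whose speed is set by the clock.

\subsection{Fixed-Time Stable Autonomous Dynamics}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $d\ge7$ and $T>0$. There are $C^\infty$ coefficients $f,g$ on $\R^d$ for which the autonomous equation \eqref{eq:sde} is fixed-time stable in law with deadline $T$. Either one of the following can be arranged for its equilibrium $\nu$.
\begin{enumerate}
\item For any given $h^*\in\R^d$ and $\varepsilon>0$, the mean of $\nu$ is $h^*$ and $\int V\,d\nu\le\varepsilon$.
\item If $d\ge8$, the last $d-7$ coordinates have any given smooth, everywhere positive probability density.
\end{enumerate}
\end{theorem}

In the first case, $\E h(t)=h^*$ for all $t\ge T$ and all initial states. In the second, reading the last coordinates at times $T,2T,\dots$ gives exact independent samples from the given density. In both cases, the semigroup on the mean-zero functions in $L^2(\nu)$ vanishes at time $T$, so its generator there has empty spectrum.

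The seven dimensions hold the phase $s$, the two angles $\theta$, the three clock variables, and one coordinate that guides arbitrary initial states into the cycle. Several features of the construction are forced.

\begin{proposition}\label{pr:nec}
Suppose \eqref{eq:sde} has locally Lipschitz coefficients and is fixed-time stable in law. Then:
\begin{enumerate}
\item $\nu$ is not a point mass, and $g\not\equiv0$;
\item $d\ge2$;
\item $(|f(h)|+|g(h)|)/(1+|h|)$ is unbounded;
\item the process is not reversible with respect to $\nu$.
\end{enumerate}
\end{proposition}

\subsection{Robustness to Perturbations}\label{sec:rob}

Let $f_0,g_0,\nu_0$ be given by the first case of Theorem \ref{th:main} with mean zero. For a target map $x\mapsto h^*(x)$, consider the data-controlled model
\begin{equation}\label{eq:data}
dh=f_0(h-h^*(x))\,dt+g_0(h-h^*(x))\,dW .
\end{equation}
Its equilibrium $\nu_x$ is the translate of $\nu_0$ by $h^*(x)$.

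\begin{theorem}\label{th:rob}
Let $t\ge T$. Let $\tilde h$ be any adapted process that solves \eqref{eq:data} on $[t-T,\varsigma)$, where $\varsigma\ge t-T$ is a stopping time. Then
\[
\sup_A\big|\PP(\tilde h(t)\in A)-\nu_x(A)\big|\le\PP(\varsigma\le t),
\]
where $A$ ranges over Borel sets. In particular, for every $r>0$,
\[
\PP\big(|\tilde h(t)-h^*(x)|\ge r\big)\le 2\varepsilon/r^2+\PP(\varsigma\le t).
\]
\end{theorem}

Before time $t-T$, an adversary may alter the input and every coordinate of the state, including the clock, without affecting the bound. A permanent change of the input from $x$ to $\tilde x$ translates the equilibrium by exactly $h^*(\tilde x)-h^*(x)$. The dynamics therefore add no input sensitivity to that of the target map, and they remove none.

\section{Conclusion}

Exact fixed-time stability is impossible for locally Lipschitz ODEs. We have shown that its distributional form is possible for smooth autonomous SDEs in every dimension $d\ge7$. Neither a singular equilibrium nor an external schedule is needed.

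Our result is an existence theorem. It gives no training procedure, and exactness is not claimed after discretization or approximation by a finite network. We leave open the dimensions $2\le d\le6$, and whether an autonomous example can have nondegenerate noise or a compact state space.

\appendix
\section{Theoretical Proofs}

\subsection{Proof of Proposition \ref{pr:clock}}

\paragraph{Scores.}
Let $\mathcal P$ be a Poisson process of unit intensity on $\R\times(0,\infty)$. Give the point $(a,m)$ the \emph{score} $\varphi(a-t)/m$ at time $t$. If $v=a-t$ and $u'=a'-t$ both lie in $(0,1)$, then
\begin{equation}\label{eq:ratio}
\partial_t\frac{\varphi(a'-t)}{\varphi(a-t)}=\frac{(u'-v)\big[(1-u')(1-v)+u'v\big]}{\varphi(v)^2}.
\end{equation}
So, while a point has positive score, points to its right can only gain on it, and points to its left can only fall behind.

\paragraph{Realizing the chain.}
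Write $Y_n=(u_n,v_n,m_n)$. Condition on $(u_1,m_1)$, and call $(a_1,m_1)$ the first \emph{leader}, where $a_1=t_1+u_1$. Given the leader $(a_n,m_n)$ at time $t_n$, define
\[
D^n_t=\Big\{(a,m):a>a_n,\ 0<m<m_n\frac{\varphi(a-t)}{\varphi(a_n-t)}\Big\},\qquad t_n\le t<a_n .
\]
These sets increase with $t$. The area of $D^n_t$ is $m_nH(a_n-t)$, which tends to infinity as $t\uparrow a_n$. Let $(a_{n+1},m_{n+1})$ be the first point of $\mathcal P$ to enter $D^n_t\setminus D^n_{t_n}$, and let $t_{n+1}$ be its entrance time. Put $u_n=a_n-t_n$ and $v_n=a_n-t_{n+1}$, so that $t_{n+1}-t_n=u_n-v_n$.

The two leaders have equal scores at $t_{n+1}$. This is rule 2 of Definition \ref{def:clock}, and it gives
\[
D^{n+1}_{t_{n+1}}=D^n_{t_{n+1}}\cap\{a>a_{n+1}\}.
\]
By induction, everything examined so far to the right of $a_{n+1}$ lies in this set. Each search therefore takes place in unexamined territory. By the strong Markov property of $\mathcal P$, the area $m_n(H(v_n)-H(u_n))$ swept during the $n$th search is exponential and independent of the past. This is rule 3.

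In the coordinates (position, entrance time), the intensity of $\mathcal P$ is $m_n$ times \eqref{eq:ratio}. Conditioning on the entrance time gives rule 1. Thus $(u_n,v_n,m_n)$ has the law of the clock.

\paragraph{Forgetting.}
Let $\mathcal P'$ consist of $(a_1,m_1)$ and the points of $\mathcal P$ in $\{a>a_1\}\setminus D^1_{t_1}$. The first leader has the largest score in $\mathcal P'$ at time $t_1$. Suppose the $n$th leader has the largest score at $t_n$. No point to its left can overtake it, and no point to its right does so before $t_{n+1}$, when the next leader ties with it. By induction, the current leader always has the largest score in $\mathcal P'$.

For $t\ge t_1$, this largest score is positive and lower semicontinuous in $t$. It is therefore bounded below on compact intervals. The leaders on such an interval are distinct and lie in a bounded region, so they are finite in number. Hence $t_n\to\infty$.

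The sets $\mathcal P$ and $\mathcal P'$ agree on $\{a>t_1+1\}$, and $t_1<1$. From time $2$ on, the leader is therefore the point of largest score in $\mathcal P$ itself. That process does not involve $Y_0$ or $(u_1,m_1)$, and the law of $\mathcal P$ is invariant under horizontal translation. If $t\ge4$, then $t_{n-1}>t-2\ge2$, so $(t-t_n,Y_{n-1},Y_n)$ is read off from that process by a rule that commutes with translation. This proves the first assertion.

\paragraph{The diffeomorphism.}
Given $(Y,\theta)$, let $u'$ be the $(\theta_1+\pi)/2\pi$ quantile of the density in rule 1, and take $E=-\log((\theta_2+\pi)/2\pi)$ in rule 3. The density is smooth and positive on $(v,1)$, and $H'<0$. Hence $(Y,\theta)\mapsto(Y',v,u)$ is a diffeomorphism from $\mathcal Y\times Q$ onto
\[
\{(Y',v,u):Y'\in\mathcal Y,\ 0<v<u',\ v<u<1\}.
\]
Setting
\[
\theta'=\Big(2\pi\frac v{u'}-\pi,\ 2\pi\frac{u-v}{1-v}-\pi\Big)
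\]
identifies this set with $\mathcal Y\times Q$. If the resulting map reverses orientation, change the sign of $\theta'_1$. \qed

\subsection{Proof of Proposition \ref{pr:erase}}

In this subsection, $C$ denotes absolute constants and $C_r$ denotes constants depending only on $r$. We first cancel a band of Fourier coefficients in one dimension.

\begin{lemma}\label{lem:1d}
There is an absolute constant $\Lambda\ge168$ with the following property. For every integer $\omega\ge2$ and $R=\Lambda\omega$, there is a real $q\in C_c^\infty(0,R)$ such that:
\begin{enumerate}
\item $\|q^{(r)}\|_\infty\le C_re^{-R/7}$ for all $r\ge0$;
\item for each $\zeta\in J_\omega:=[\frac23,\frac34]\cap\omega^{-1}\Z$, the bounded solution $U=\sum_jU_j(t)e^{i(\zeta+j)\eta}$ of
\begin{equation}\label{eq:1d}
\partial_tU=\partial_\eta^2U+2q(t)\sin\eta\,\partial_\eta U,\qquad U(0,\eta)=e^{i\zeta\eta},
\end{equation}
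satisfies $U_0(R)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=|J_\omega|\le\omega$. If $N=0$, take $q=0$. Otherwise put $\lambda=2\zeta-1\in[\frac13,\frac12]$ and $A_j=e^{(1-\zeta)^2t}U_j$. Then
\[
A_j'=-\mu_jA_j+q(t)\big[(\zeta+j-1)A_{j-1}-(\zeta+j+1)A_{j+1}\big],\qquad \mu_j=(j+1)(j+\lambda)\ge0 .
\]
Write Duhamel's formula as $A=A^{(0)}+\mathcal KA$, where $A^{(0)}_j=e^{-\lambda t}1_{j=0}$. Use the norm $\sup_{j,\,t\le R}2^{|j|}|A_j(t)|$. Since
\[
\int_0^Re^{-\mu_jt}\,dt\le\frac{2R}{1+\mu_j}\le\frac{CR}{1+j^2},
\]
we have $\|\mathcal K\|\le C\delta$, where $\delta=R\|q\|_\infty$.

For small $\delta$, the Neumann series converges and gives a smooth solution. Only even powers of $\mathcal K$ contribute to $A_0$. Separate the second-order paths $0\to-1\to0$ and $0\to1\to0$, and use $\mu_{-1}=0$ and $\mu_1\ge\mu_0=\lambda$. This gives the identity between real numbers
\begin{equation}\label{eq:exp}
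e^{\lambda R}A_0(R)=1+\zeta(1-\zeta)\iint_{0<s<t<R}q(s)q(t)e^{\lambda(t-s)}\,ds\,dt+O(\delta^2+\delta^4e^{R/2}).
\end{equation}

Fix $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $\int\beta=1$. For a real polynomial $P(X)=\sum_{l<N}c_lX^l$, take
\[
q(t)=e^{-R/6}\Big[\beta(t)+\sum_{l<N}c_l\,\beta(t-R+1+l)\Big].
\]
Parametrize $P$ by its values at the $N$ nodes $e^{-\lambda}$, and let these values range over $[-20,20]^N$. The nodes lie in $(0,1)$, and the $i$th and $j$th differ by at least $|i-j|/\omega$. Lagrange interpolation gives
\[
\sum_l|c_l|\le20\sum_{j=0}^{N-1}\frac{(2\omega)^{N-1}}{j!\,(N-1-j)!}=20\,\frac{(4\omega)^{N-1}}{(N-1)!}\le20e^{4\omega}.
\]
Since $4\omega\le R/42$, the first assertion follows, and $\delta\le CRe^{-R/7}$.

In \eqref{eq:exp}, the interaction of the first bump with the later ones equals $D_\zeta P(e^{-\lambda})$, where
\[
D_\zeta=\zeta(1-\zeta)\,e^{\lambda(R-1)-R/3}\int\beta(s) e^{-\lambda s}ds\int\beta(t) e^{\lambda t}dt\ge\frac3{16}e^{-1/2}>\frac1{10}.
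\]
Here the product of the two integrals is at least one by Cauchy--Schwarz. All other interactions have $t-s\le N$. Therefore
\[
e^{\lambda R}A_0(R)=1+D_\zeta P(e^{-\lambda})+\mathcal E_\zeta,\qquad
|\mathcal E_\zeta|\le C(\delta^2e^{N/2}+\delta^4e^{R/2})\le CR^4e^{-R/14}.
\]
Choose $\Lambda$ so large that $\|\mathcal K\|\le\frac12$ and $|\mathcal E_\zeta|\le1$ for all $R\ge\Lambda$. The map
\[
\big(P(e^{-\lambda})\big)_{\zeta\in J_\omega}\longmapsto\big(-(1+\mathcal E_\zeta)/D_\zeta\big)_{\zeta\in J_\omega}
\]
is then a continuous self-map of $[-20,20]^N$. By Brouwer's theorem it has a fixed point, where $A_0(R)=0$ for all $\zeta\in J_\omega$.
\end{proof}

\paragraph{Pulses.}
Let $e_k(\theta)=e^{ik\cdot\theta}$. Given $\omega$, a vector $p\in\Z^2$ and a vector $b\in\R^2$ with $p\cdot b=1$, a \emph{pulse} is the diffusion on $\TT^2$ with generator
\[
\partial_b^2+2q(R-t)\sin(p\cdot\theta)\,\partial_b,\qquad 0\le t\le R,
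\]
where $\partial_b=b\cdot\nabla$. Let $S$ be its transition operator and put $\zeta=k\cdot b$. Since $\partial_b$ annihilates $e^{i(k-\zeta p)\cdot\theta}$, the backward equation for $e_k$ reduces to \eqref{eq:1d} with $\eta=p\cdot\theta$. Hence, for every $k$,
\[
Se_k=\sum_jU_j(R)\,e_{k+jp}.
\]
Say that $S$ \emph{cancels} $k$ if the coefficient of $e_k$ in $Se_k$ is zero. By Lemma \ref{lem:1d} and complex conjugation, this holds whenever $|k\cdot b|\in J_\omega$.

Let $K_0=1$, $K_1=2$, and $K_{n+1}=K_n^2$ for $n\ge1$. For each $n$ we choose $N_n\le C2^n$ pulses $S_{n,1},\dots,S_{n,N_n}$, all with $|p|_\infty\ge2K_{n+1}$, so that every $k$ with $K_n\le|k|_\infty<K_{n+1}$ is cancelled by one of them.

For $n=0$, treat each of the eight vectors $k$ separately. Take $\omega=3$ and $p=(4,1)$, and choose $b$ with $p\cdot b=1$ and $k\cdot b=\frac23$.

For $n\ge1$, start from $j_1=K_n$. While $j_l<K_{n+1}$, put $\omega_l=\lfloor3j_l/2\rfloor$ and $j_{l+1}=\lfloor3\omega_l/4\rfloor+1$. Then $j_{l+1}\ge(9j_l-1)/8\ge\frac{17}{16}j_l$, so there are at most $C2^n$ steps. Every integer in $[j_l,j_{l+1})$ lies in $\omega_lJ_{\omega_l}$. For each $l$, use the pulse with
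\[
p=(\omega_l,2K_{n+1}),\qquad b=(1/\omega_l,0),
\]
and also the pulse with the two coordinates exchanged. Note that $K_n\le\omega_l\le2K_n^2$.

\paragraph{Filters.}
A \emph{$K$-filter} is a Fourier multiplier whose symbol vanishes for $|k|_\infty\ge K$. If $F$ is a $K_{n+1}$-filter, then
\begin{equation}\label{eq:filter}
FS_{n,1}FS_{n,2}\cdots FS_{n,N_n}F\quad\text{is a $K_n$-filter.}
\end{equation}
Indeed, the rightmost factor removes $e_k$ unless $|k|_\infty<K_{n+1}$. For such $k$, the filter $F$ removes every $e_{k+jp}$ with $j\ne0$. Each $FS_{n,i}$ therefore multiplies $e_k$ by a scalar, and one of these scalars is zero if $|k|_\infty\ge K_n$.

\paragraph{The schedule.}
Call $[0,1]$ the block of level $0$. Divide each block of level $n$ into $2N_n+1$ equal intervals. The odd-numbered ones are blocks of level $n+1$. The even-numbered ones carry the pulses $S_{n,1},\dots,S_{n,N_n}$. If $M_n$ is the number of blocks of level $n$ and $\ell_n$ is their length, then $M_n\le1/\ell_n\le e^{Cn^2}$.

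Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$. On an interval $(s_0,s_0+\ell)$, run the assigned pulse with the time change $t(s)=R\int_0^{(s-s_0)/\ell}\psi^2$. Its transition operator is unchanged, and its vector fields are
\[
X_1=\sqrt{R/\ell}\;\psi\Big(\frac{s-s_0}{\ell}\Big)\partial_b,\qquad X_0=2t'(s)\,q(R-t(s))\sin(p\cdot\theta)\,\partial_b .
\]
Set $X_0=X_1=0$ outside the pulse intervals. For a pulse of level $n\ge1$, the $C^r$ norms in $(s,\theta)$ are at most
\[
C_r\,\ell_{n+1}^{-r-1}\big(K_n^{-1/2}+K_n^{2r}e^{-K_n}\big).
\]
This tends to zero for every $r$, because $K_n=2^{2^{n-1}}$. The pulses have disjoint supports, so their sum converges in every $C^r$. Thus $X_0$ and $X_1$ are smooth.

\paragraph{Exactness.}
Let $G$ be the transition operator from $s=0$ to $s=1$. Define $G_n$ by replacing the dynamics on each block of level $n$ with Brownian motion whose transition operator over the block is $e^{\Delta/K_n}$.

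Lift both processes to $\R^2$ and use the same noise for the pulses they share. The noise is additive, the drifts are uniformly Lipschitz, and the deleted fields tend to zero uniformly. The added noise has variance $O(M_n/K_n)$, which tends to zero. Gr\"onwall's inequality gives $G_ne_k\to Ge_k$ for each $k$.

As an operator on $C(\TT^2)$, $e^{\Delta/K_n}$ differs from a $K_n$-filter by at most
\[
\delta_n=\sum_{|k|_\infty\ge K_n}e^{-|k|^2/K_n}\le CK_ne^{-K_n/2}.
\]
Substitute this filter for the $M_n$ heat factors of $G_n$. By repeated use of \eqref{eq:filter}, the result is a $1$-filter. All the original factors are Markov operators and have norm one. Hence, for $k\ne0$,
\[
\|G_ne_k\|_\infty\le(1+\delta_n)^{M_n}-1\longrightarrow0 .
\]
So $Ge_k=0$ for all $k\neq0$, and the terminal law is uniform from every starting point. \qed

\subsection{Proof of Theorem \ref{th:main}}

Put $k=d-7$. We first define the cycle on a $d$-dimensional manifold and then extend it to $\R^d$.

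\paragraph{Step 1: one lap.}
The coordinates are
\[
s\in\R/\Z,\qquad\theta\in\TT^2,\qquad Y\in\mathcal Y,\qquad y\in\R^k,\qquad z\in\R .
\]
For now, the phase $s$ serves as time. Divide $(0,1]$ into $k+2$ open \emph{refresh intervals}, each followed by a closed \emph{task interval} of positive length. The last task interval is $[s_*,1]$.

Remove all points whose phase lies in a task interval and for which $\theta_1=\pi$ or $\theta_2=\pi$. Call the remaining open manifold $\mathcal M$. During a task, we regard $\theta$ as a point of $Q$.

During a refresh, only $\theta$ moves. In the first half of the interval it follows a rescaled copy of Proposition \ref{pr:erase}. In the second half it has generator $c(s)^2\Delta_\theta$, where $c$ is smooth, positive in the interior, and flat at both ends. After a complete refresh, $\theta$ is uniform and independent of the past.

The tasks are the following deterministic flows. Each is parametrized so that its vector field is smooth and vanishes near the ends of its interval. Coordinates that are not mentioned stay fixed.
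\begin{itemize}
\item \emph{Task $j$, for $1\le j\le k$.} Let $\mathcal G:(-\pi,\pi)\to\R$ be the increasing diffeomorphism that takes the uniform law to the standard normal law. Rotate the pair $(\mathcal G(\theta_1),y_j)$ through a right angle, so that the new $y_j$ is the old $\mathcal G(\theta_1)$.
\item \emph{Task $k+1$.} Contract $(\theta_1,z)$ linearly by the factor $1/20$. Then rotate this pair through a right angle, with a rotation field that is rigid on the disc of radius $1/4$ and zero outside the disc of radius $1/2$. If $|z|\le1$ initially, the new $z$ is the old $\theta_1/20$, because $\sqrt{\pi^2+1}/20<1/4$.
\item \emph{Task $k+2$.} Move $(Y,\theta)$ along a smooth isotopy from the identity to the map $\Phi$ of Proposition \ref{pr:clock}. This is possible because $\mathcal Y\times Q$ is diffeomorphic to $\R^5$, and every orientation-preserving diffeomorphism of $\R^5$ is smoothly isotopic to the identity through diffeomorphisms \cite[\S6]{milnor}.
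\end{itemize}

These rules define a smooth generator $\partial_s+\mathcal A_s$ on $\mathcal M$. From every initial point, its paths almost surely stay in $\mathcal M$. Indeed, the task flows are forward complete with $\theta\in Q$. Also, $\theta$ has a density at the end of any refresh, even a partial one, so it avoids the removed set.

We record that $z$ has no noise term, and that $|z|$ cannot increase while $|z|\ge1/2$.

\paragraph{Step 2: the duration of a lap.}
There is a smooth positive function $\rho(s,a,b)$ on $[s_*,1]\times(0,\infty)^2$ such that
\[
\rho=a\ \text{ near }s=s_*,\qquad\rho=b\ \text{ near }s=1,\qquad\int_{s_*}^1\rho\,ds=(1-s_*)a,
\]
where the neighborhoods are locally uniform in $(a,b)$. To construct it near a given $(a,b)$, take $a\beta_0+b\beta_1+c_0(1-\beta_0-\beta_1)$. Here $\beta_0,\beta_1$ are disjointly supported cutoffs at the two endpoints, so narrow that the value of $c_0$ fixed by the integral is positive. A partition of unity in $(a,b)$ joins these local choices.

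Define $r=\tau(Y)$ for $0<s\le s_*$. During the last task, define $r=\rho(s,\tau(Y_{\rm old}),\tau(Y_{\rm new}))$, where $Y_{\rm old}$ and $Y_{\rm new}$ are the clock values at the two ends of the current flow line. Both are smooth functions of the current point. Thus $r$ is smooth and positive on $\mathcal M$. Put
\[
\mathcal L_{\mathcal M}=r^{-1}(\partial_s+\mathcal A_s).
\]
Under this autonomous generator, a lap that begins with clock value $Y$ lasts exactly $\tau(Y)<1$. A partial lap also lasts less than one time unit.

\paragraph{Step 3: extension to $\R^d$.}
Identify $\mathcal Y$ with $(0,\infty)^3$ by a diffeomorphism. Use these three numbers as radii, and $2\pi s,\theta_1,\theta_2$ as angles, in three copies of $\R^2$. Together with $y$, this gives a point $\xi\in\R^{d-1}$ and an identification
\[
\mathcal M=(\R^{d-1}\setminus Z)\times\R .
\]
The set $Z$ consists of the points where a radius vanishes and the points removed in Step 1. It is a closed cone of Lebesgue measure zero.

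Choose a smooth function $\Gamma$ on $\R^{d-1}\setminus Z$ with
\[
\Gamma(\xi)\ge4+\log\frac2{\dist(\xi,Z)}.
\]
Embed $\mathcal M$ in $\R^d$ by $h=(\xi,w)$, where $w=z+\Gamma(\xi)$. With the convention $z=-\infty$ on $Z\times\R$, the function $z=w-\Gamma(\xi)$ is continuous from $\R^d$ to $[-\infty,\infty)$. Fix three smooth functions:
\begin{itemize}
\item $\kappa:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and positive exactly on $(-2,2)$;
\item a nonincreasing $B:\R\to[-1,1]$, equal to $1$ for $z\le-1$, to $0$ for $|z|\le\frac12$, and to $-1$ for $z\ge1$;
\item $\chi:\R^{d-1}\to[0,1]$, equal to $1$ where $\dist(\cdot,Z)\le1$ and to $0$ where $\dist(\cdot,Z)\ge2$.
\end{itemize}
With $\epsilon^2=1/(4d)$, define
\begin{equation}\label{eq:gen}
\mathcal L=\kappa(z)^2\mathcal L_{\mathcal M}+(1+w^2)\Big[B(z)\,\partial_w+\frac{\epsilon^2}2e^{-2w}\chi(e^w\xi)^2\Delta_\xi\Big].
\end{equation}
The derivatives in brackets are taken in the coordinates $(\xi,w)$. On $\mathcal M$ we have $\partial_w=\partial_z$.

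Near $Z\times\R$, the first term of \eqref{eq:gen} vanishes and $B(z)=1$. Hence $\mathcal L$ is a smooth generator on all of $\R^d$. Since $Z$ is a cone, $\dist(e^w\xi,Z)=e^w\dist(\xi,Z)$. By the choice of $\Gamma$, the last term of \eqref{eq:gen} vanishes for $z\ge-4$.

\paragraph{Step 4: every solution enters the cycle in bounded time.}
If $z>2$ initially, then $\xi$ is fixed and $w'=-(1+w^2)$ until $z=2$. This takes less than time $\pi$.

Suppose $z<-2$ initially, which includes the case $\xi\in Z$. Until $z=-2$, we have $w'=1+w^2$. Using $w$ as time, $\xi$ solves
\begin{equation}\label{eq:outer}
d\xi=\epsilon e^{-w}\chi(e^w\xi)\,dW_w .
\end{equation}
Consider \eqref{eq:outer} on the whole half-line $w\ge w(0)$, where its coefficient is bounded. Let $\mathcal D$ be the event that $e^w\dist(\xi,Z)\ge2$ at some finite $w$. From that moment on, $\xi$ stays at a fixed point outside $Z$. We claim that $\PP(\mathcal D)=1$.

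While $e^w\dist(\xi,Z)\le1$, the solution agrees with the Gaussian process obtained by setting $\chi=1$. That process converges to a nondegenerate Gaussian vector, which almost surely lies outside the closed null set $Z$. Hence the first time $w_1$ at which $e^w\dist(\xi,Z)\ge1$ is almost surely finite. Doob's inequality gives
\[
\PP\Big(\sup_{w\ge w_1}|\xi(w)-\xi(w_1)|>\tfrac12e^{-w_1}\ \Big|\ \mathcal F_{w_1}\Big)\le2(d-1)\epsilon^2\le\tfrac12 .
\]
Outside this event, $\dist(\xi,Z)$ stays bounded below, so $\mathcal D$ occurs. Thus $\mathcal D$ has probability at least $\frac12$ from every starting point and starting time. The Markov property and L\'evy's zero--one law prove the claim.

Consequently $z$ reaches $-2$ at a finite value of $w$, and hence before real time $\pi$.

In the region $|z|\le2$, the coordinate $z$ has no noise term. While $|z|\ge1$, the quantity $|z|$ decreases at rate at least one. In particular, the solution enters $|z|<2$ at once and stays there.

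We check that it does not explode afterwards. Use the phase, lifted to $\R$, as time. The generator becomes
\[
\partial_s+\mathcal A_s+r\,\kappa(z)^{-2}(1+w^2)B(z)\,\partial_z .
\]
This differs from Step 1 only by an inward drift on $z$. The value of $z$ affects other coordinates only through the cut-off rotation in task $k+1$, which keeps $\theta$ in $Q$. So the path exists in $\mathcal M$ for all phases. Each complete refresh supplies an independent uniform variable, so the values of $Y$ at the starts of successive laps form a clock. Since $\kappa\le1$, the corresponding laps take real time at least $\tau(Y_n)$. These times have infinite sum by Proposition \ref{pr:clock}. The solution therefore exists for all real time.

We conclude that $|z|\le1$ from time $\pi+1$ on. The lap then in progress ends within one more time unit. Hence there is a stopping time $\sigma<6$ at which a lap begins and after which $\kappa(z)=1$.

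\paragraph{Step 5: the law after time $10$.}
Number the laps from $0$, starting at time $\sigma$. Lap $n$ begins at time $\sigma+t_n$, where $t_n=\sum_{j<n}\tau(Y_j)$. Let $h_n$ be the state at that moment. For $n\ge1$, its coordinates in $\mathcal M$ are as follows.
\begin{itemize}
\item The phase is $0$ and the clock value is $Y_n$.
\item The angles $\theta$ are a fixed function of $(Y_{n-1},Y_n)$, by Proposition \ref{pr:clock}.
\item The pair $(y,z)$ has the law $N(0,I_k)\otimes\mathrm{Unif}(-\pi/20,\pi/20)$ and is independent of $(\sigma,Y_0,\dots,Y_n)$.
\end{itemize}
For the last item, note that these coordinates were copied from refreshes other than those that drive the clock. The drift $B$ does not interfere. It can only decrease $|z|$, and it vanishes once the contraction in task $k+1$ is complete.

Let $t\ge10$, and let $n$ be the index with $t_n\le t-\sigma<t_{n+1}$. Then $n\ge1$. For each $j$, the event $\{n=j\}$ is determined at time $\sigma+t_j$, because $t_{j+1}=t_j+\tau(Y_j)$. Apply the strong Markov property at these times and sum over $j$. For bounded measurable $F$, we obtain
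\[
\E F(h(t))=\E\big[(P_{t-\sigma-t_n}F)(h_n)\big].
\]
By the description of $h_n$, the right side depends only on the law of $(t-\sigma-t_n,Y_{n-1},Y_n)$. Condition on the past at time $\sigma$. Since $t-\sigma>4$, Proposition \ref{pr:clock} shows that this law depends on neither $h(0)$ nor $t$. So $\mathcal L$ is fixed-time stable in law with deadline $10$, and $(10/T)\mathcal L$ has deadline $T$.

\paragraph{Step 6: prescribing the equilibrium.}
Fixed-time stability in law is preserved by diffeomorphisms of $\R^d$. For the first case of the theorem, choose radii $R_j\uparrow\infty$ with $\nu(|h|>R_j)\le2^{-j}$. Apply a radial diffeomorphism that maps the ball of radius $R_j$ onto the ball of radius $j$. The new equilibrium has a finite second moment. A dilation and a translation now give mean $h^*$ and $\int V\,d\nu\le\varepsilon$.

For the second case, return to the system of Step 5. Given $(t-\sigma-t_n,Y_{n-1},Y_n)$, the vector $y(t)$ is the value of $y$ at the fixed phase $\min\{s_*,(t-\sigma-t_n)/\tau(Y_n)\}$ of the current lap. At the start of the lap, $y$ is standard normal. Each task rotates one of its coordinates with an independent standard normal variable, so $y$ is standard normal at every fixed phase. Thus the $y$-marginal of $\nu$ is $N(0,I_k)$.

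Any two smooth positive probability densities on $\R^k$ are related by a diffeomorphism \cite{gs}. Apply such a diffeomorphism to $y$, and reorder the coordinates so that $y$ comes last. \qed

\subsection{Proof of Proposition \ref{pr:nec}}

Let $h,h'$ be solutions with the same noise and different initial states. While both stay in a compact set, the drift and diffusion coefficients of $\log|h-h'|$ are bounded, by It\^o's formula and the Lipschitz condition. Hence the two solutions almost surely never meet. This excludes a point mass for $\nu$, and therefore also $g\equiv0$.

If $d=1$ and $h(0)<h'(0)$, it follows that $h(T)<h'(T)$ almost surely. Then $\E\arctan h(T)<\E\arctan h'(T)$, so the two laws differ.

If $f$ and $g$ have linear growth, then $F(h)=(1+|h|^2)^{-1}$ satisfies $\mathcal LF\le CF$ for some $C$, where $\mathcal L$ is the generator. Hence
\[
0<\int F\,d\nu=P_TF(h_0)\le e^{CT}F(h_0)
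\]
for every $h_0$. This fails as $|h_0|\to\infty$.

Finally, suppose each $P_t$ is self-adjoint on $L^2(\nu)$, and let $F$ be bounded and continuous with $\int F\,d\nu=0$. Then $\|P_{T/2}F\|^2=\langle F,P_TF\rangle=0$. Repeating the argument gives $P_{T/2^j}F=0$ for all $j$, and letting $j\to\infty$ gives $F=0$ in $L^2(\nu)$. So $\nu$ is a point mass, which was excluded. \qed

\subsection{Proof of Theorem \ref{th:rob}}

Let $h$ solve \eqref{eq:data} from the state $\tilde h(t-T)$ at time $t-T$, with the same Brownian motion. By Theorem \ref{th:main} and the Markov property, $h(t)$ has law $\nu_x$. Pathwise uniqueness gives $h(t)=\tilde h(t)$ on $\{\varsigma>t\}$, which proves the first inequality. The second follows from Chebyshev's inequality, since $\int|h-h^*(x)|^2\,d\nu_x\le2\varepsilon$. \qed

\end{document}
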